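# Exact Kikuchi Approximations under Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

For positive kernels, the Kikuchi approximation to a product distribution is generically exact only when a junction tree exists. In this paper we determine when it is exact if the kernels have an arbitrary pattern of zeros, as they do for codes and counting problems. We define an operation on the set of allowed configurations, the *merger of twin events*. We show that a Kikuchi approximation, with any real weights, can be exact on a set of kernels of positive measure only if repeated mergers reduce the allowed configurations to a single point, and we complete this to a necessary and sufficient condition. It follows that exact Kikuchi approximations and sum-product circuits simulate each other with polynomial overhead. An exact approximation can therefore be exponentially smaller than every junction tree, but it must have exponential size for good codes and for the permanent, whatever auxiliary variables are used. The main step is a classification of the hierarchical log-linear models with structural zeros whose maximum likelihood estimate is a rational function of the data.

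## 1 Introduction

The method of (Kikuchi, 1951) estimates the marginals and the partition function of a product distribution by replacing its entropy with a linear combination of the entropies of small regions. The stationary points of the resulting free energy are the fixed points of generalized belief propagation (Yedidia et al., 2005). A basic question is whether the method ever solves exactly a problem that cannot be solved by the distributive law on a junction tree (Aji and McEliece, 2000).

For positive kernels, a negative answer was given in (Pakzad and Anantharam, 2003). It is shown there that, for a totally connected collection of regions without a junction tree, the marginals and the partition function are both exact only on a null set of kernels. Theorem 15 of that paper allows zeros in the kernels, but under a restrictive hypothesis. Among other things, for each variable there must be two allowed configurations which differ in that variable alone. Two examples show what is left out.

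**Example 1.** The allowed configurations of a parity-check model are the words of a code. If the minimum distance is at least two, the hypothesis fails. □

**Example 2.** The Wako–Saitô–Muñoz–Eaton model of protein folding has binary variables $x_{ij}$ on a triangular part of the square grid, subject to $x_{ij}=x_{i+1,j}\,x_{i,j-1}$. The plaquettes of the grid have no junction tree. The plaquette approximation is nevertheless exact, see (Pelizzola, 2005, §5.4). □

In this paper we treat all patterns of zeros and all collections of regions. We also allow arbitrary real weights on the regional entropies, as in (Loh and Wibisono, 2014). We show that the computational model which matches exact Kikuchi approximations is the sum-product circuit, in which the order of elimination may depend on the values of the variables. As in (Pakzad and Anantharam, 2003), exactness refers throughout to generic values of the nonzero kernel entries.

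An exact approximation expresses the distribution in closed form in terms of its marginals. Our question is thus tied to the classical one of which incomplete contingency tables have closed-form maximum likelihood estimates (Bishop et al., 1975). For graphical models without zeros, the estimate is rational precisely in the decomposable case (Geiger et al., 2006). With zeros, the classification is known for two-way tables (Coons and Sullivant, 2021). For larger tables and other toric models, sufficient conditions based on staged trees appear in (Davies et al., 2023; Coons et al., 2024). The general form of a rational estimate was found in (Huh, 2014), building on (Kapranov, 1991); see also (Duarte et al., 2021). That description does not say which tables have such an estimate. Theorem 2 below answers this for any number of variables, any margins and any structural zeros. To our knowledge this classification is new.

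The paper is organized as follows. Section 2 fixes notation. In Section 3 we define mergers and state the two main theorems, which are proved in Section 4. In Section 5 we prove the equivalence with circuits, and deduce the separation from junction trees and the lower bounds.

## 2 Problem Setup

Let $x_1,\dots,x_N$ be variables with finite alphabets. Let $R$ be a collection of subsets of $\{1,\dots,N\}$, called *regions*, which cover all the indices. For each $r\in R$ we are given a set $X_r$ of allowed values of $\mathbf{x}_r$. A pair $(r,\mathbf{x}_r)$ with $\mathbf{x}_r\in X_r$ is a *cell*. The number $\tau$ of cells is the *table size*. We assume that
$$\Omega:=\{\mathbf{x}:\ \mathbf{x}_r\in X_r\text{ for all }r\in R\}$$
is nonempty. We identify a configuration with the indicator vector $x\in\{0,1\}^\tau$ of the cells it uses.

The *kernels* are given by a vector $\alpha\in(0,\infty)^\tau$, with one entry for each cell. Writing $\alpha^x:=\prod_a\alpha_a^{x_a}$, the Boltzmann distribution, the partition function and the vector of marginals are
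$$B(x):=\frac{\alpha^x}{Z},\qquad Z:=\sum_{x\in\Omega}\alpha^x,\qquad \mu:=\sum_{x\in\Omega}B(x)\,x .$$
As $\alpha$ varies, $B$ runs over the family $\mathcal B(\Omega)$ of positive distributions on $\Omega$ whose logarithm is affine in $x$. This description of $\mathcal B(\Omega)$ makes sense for every nonempty $\Omega\subseteq\{0,1\}^\tau$.

Let $P$ be the convex hull of $\Omega$, and $d$ its dimension. We use the following standard facts, see e.g. (Wainwright and Jordan, 2008). The map $B\mapsto\mu$ is a bijection from $\mathcal B(\Omega)$ onto the relative interior of $P$. The entropy $h(\mu):=H(B)$ is analytic there, extends continuously to $P$, and vanishes on $\Omega$. Its derivative in a direction $e$ parallel to $P$ is
$$D_eh(\mu)=-\langle\log\alpha,e\rangle. \tag{1}$$
Finally, $\mu$ is the unique minimizer of $-\langle\log\alpha,b\rangle-h(b)$ over $b\in P$, and the minimum is $-\log Z$.

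**Definition.** The set $\Omega$ is *rational* if, on $\mathcal B(\Omega)$, each $B(x)$ is a rational function of $\mu$. □

The maximum likelihood estimate in $\mathcal B(\Omega)$ is the member whose marginals are the empirical ones. So $\Omega$ is rational exactly when this estimate is a rational function of the observed marginal frequencies.

## 3 Kikuchi Approximation with Hard Constraints

### 3.1 Free Energy and Exactness

Let $\Delta^K$ be the polytope of *pseudo-marginals*. Its points are the collections $b=\{b_r\}$ of distributions on the sets $X_r$ such that $b_r$ marginalizes to $b_t$ whenever $t\subset r$. Given real weights $k_r$, define
$$S(b):=\sum_{r\in R}k_rH(b_r),\qquad F(b):=-\langle\log\alpha,b\rangle-S(b).$$
Kikuchi's weights are the *overcounting factors*, defined by $c_r=1-\sum_{s\supsetneq r}c_s$.

We call $b$ *stationary* if it is a critical point of $F$ on the face of $\Delta^K$ that contains $b$ in its relative interior. Every local minimum is stationary.

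**Definition.** The approximation is *exact at* $\alpha$ if some stationary point $b$ satisfies $b=\mu$ or $F(b)=-\log Z$. □

Let $\Delta_0$ be the face of $\Delta^K$ on which the cells not used by any $x\in\Omega$ have mass zero. The true marginals always lie in the relative interior of $\Delta_0$.

### 3.2 Twin Events and Mergers

An event $A\subseteq\Omega$ is *linear* if its indicator is the restriction of an affine function. We denote this function on $P$ by $1_A$, so that $B(A)=1_A(\mu)$. The event that a given cell is used is linear.

**Definition.** Two disjoint nonempty linear events $A,A'$ are *twins* if $A'=A+e$ for some vector $e$. Their *merger* is the affine map
$$\pi(x):=x-1_{A'}(x)\,e,$$
which sends $\Omega$ onto $\Omega':=\Omega\setminus A'$. The set $\Omega$ is *reducible* if a sequence of mergers takes it to a single point. At each step, linearity refers to the current set. □

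A merger lowers the dimension by exactly one. Indeed, $\Omega'$ lies in the hyperplane $1_{A'}=0$, and $\Omega\subseteq\Omega'+\{0,e\}$.

Suppose, for example, that a variable lies in only one maximal region. Then two used cells of that region which differ only in this variable give twins. Mergers thus extend the elimination of a variable at a leaf of a junction tree.

Write $\eta(p):=-p\log p$.

**Lemma 1.** *Let $\Omega'$ arise from $\Omega$ by merging $A$ and $A'$. Then $\Omega$ is rational iff $\Omega'$ is. For $B\in\mathcal B(\Omega)$, the image $B'$ of $B$ under $\pi$ lies in $\mathcal B(\Omega')$, and*
$$H(B)=H(B')+\eta(B(A))+\eta(B(A'))-\eta(B(A\cup A')). \tag{2}$$

*Proof.* The ratio $B(x+e)/B(x)$ is the same for all $x\in A$. Write it as $t/(1-t)$. Then
$$B(x)=B'(\pi x)\,(1-t)^{1_A(x)}\,t^{1_{A'}(x)} .$$
Since $\pi$, $1_A$ and $1_{A'}$ are affine, this formula is a bijection between $\mathcal B(\Omega)$ and $\mathcal B(\Omega')\times(0,1)$. The chain rule for entropy gives (2). The marginals are related by
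$$\mu'=\pi(\mu),\qquad t=\frac{1_{A'}(\mu)}{1_A(\mu)+1_{A'}(\mu)},\qquad \mu=\mu'+t\,1_A(\mu')\,e .$$
The first two relations show that $\Omega$ is rational if $\Omega'$ is. The third, with a generic $t$ held fixed, gives the converse. □

Let $\Omega$ be reducible. At each merger, pull the events $A$, $A'$ and $A\cup A'$ back to $\Omega$, and give them weights $+1$, $+1$ and $-1$. These pullbacks are linear events. Let $\varepsilon(E)$ be the total weight received by an event $E$. By (2),
$$h(\mu)=\sum_{E\neq\emptyset,\Omega}\varepsilon(E)\,\eta(1_E(\mu)). \tag{3}$$

The functions $\eta(1_E(\mu))$, for linear events $E\ne\emptyset,\Omega$, are linearly independent. To see this, note that the $1_E$ are nonconstant and pairwise non-proportional, so the second derivatives along a generic line have distinct poles. In particular, the coefficients in (3) do not depend on the chosen mergers.

For an event $E$, let $k(E)$ be the sum of $k_r$ over the cells $(r,\mathbf{x}_r)$ that are used by exactly the configurations in $E$. We can now state the main results. They are proved in Section 4.

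**Theorem 2.** *A nonempty set $\Omega\subseteq\{0,1\}^\tau$ is rational if and only if it is reducible.*

**Theorem 3.** *For any regions, allowed sets and real weights, the following are equivalent:*

*(1) The set of kernels at which the approximation is exact does not have measure zero.*

*(2) For all kernels, $\mu$ is the unique minimizer of $F$ on $\Delta_0$, and $F(\mu)=-\log Z$.*

*(3) $\Omega$ is reducible, $\Delta_0=P$, and $k(E)=\varepsilon(E)$ for all $E\neq\emptyset,\Omega$.*

**Example 3.** Take four bits with $x_1\le x_2\le x_4$ and $x_1\le x_3\le x_4$. Let $R$ consist of the four constrained pairs and the singletons. The events $\{x_1=0,x_2=1\}$ and $\{x_2=0,x_4=1\}$ are twins, with union $E=\{x_1=0,x_4=1\}$. The same holds with $x_3$ in place of $x_2$. These two mergers leave three affinely independent points, one of which pulls back to $E$. Hence $\Omega$ is reducible and $\varepsilon(E)=-1$. But $E$ is not the event of any cell, so no weights on $R$ are generically exact. □

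## 4 Rationality and Reducibility

By Lemma 1, Theorem 2 will follow once we show that a rational set with at least two points has twins. We find them by factoring derivatives of the partition function, and choosing a suitable factor of least dimension.

### 4.1 Maximum Likelihood Degree

Let $\Lambda$ be a lattice of rank $d$, and let $T:=\mathrm{Hom}(\Lambda,\mathbb C^*)\cong(\mathbb C^*)^d$. We work in the ring $\mathbb C[\Lambda]$ of Laurent polynomials $f=\sum_xf_x\theta^x$, where $\theta\in T$. This ring has unique factorization, and its units are the nonzero multiples of monomials. Irreducible factors are understood up to units.

For an affine function $\ell$ put
$$f_\ell:=\sum_x\ell(x)f_x\theta^x,\qquad \nabla f:=\sum_xx\,f_x\theta^x,\qquad \nabla\log f:=\frac{\nabla f}{f}.$$
Let $W(f)\subseteq\Lambda\otimes\mathbb Q$ be the span of the differences of the exponents of $f$. Newton polytopes add under multiplication, so $W(g)\subseteq W(f)$ whenever $g$ divides $f\neq0$.

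For $f\ne0$, let $\operatorname{mld}(f)$ be the number of solutions of $\nabla\log f(\theta)=\mu$ in $T\setminus\{f=0\}$, for generic complex $\mu$. Thus $\operatorname{mld}(f)=1$ iff $\nabla\log f$ is birational.

We need one result from algebraic geometry (Huh, 2013, Theorem 1; see also Franecki and Kapranov, 2000). Let $U$ be a smooth closed irreducible subvariety of a complex torus. Then a product of generic powers of the coordinates has exactly $(-1)^{\dim U}\chi(U)$ critical points on $U$, where $\chi$ is the Euler characteristic. The map $\theta\mapsto(\theta,f(\theta))$ embeds $T\setminus\{f=0\}$ as such a subvariety of $T\times\mathbb C^*$. Hence
$$\operatorname{mld}(f)=(-1)^d\chi(T\setminus\{f=0\}). \tag{4}$$
In particular, $\operatorname{mld}(f)$ depends only on the zero set of $f$.

Formula (5) in the next proof is the Horn uniformization of (Kapranov, 1991; Huh, 2014). We include its short derivation.

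**Lemma 4.**

*A) The polynomials with $\operatorname{mld}(f)=1$ fall into countably many classes under the rescalings $f(\theta)\mapsto\rho_0f(\rho\theta)$, where $\rho_0\in\mathbb C^*$ and $\rho\in T$.*

*B) If $\operatorname{mld}(f)=1$, then distinct irreducible factors $g$ of $f$ have distinct spaces $W(g)$.*

*Proof.* Let $\theta(\mu)$ be the rational inverse of $\nabla\log f$. Factoring its coordinates and $f(\theta(\mu))$ gives, for all $x\in\Lambda$,
$$\frac{\theta(\mu)^x}{f(\theta(\mu))}=\kappa_0\kappa^x\prod_jq_j(\mu)^{\ell_j(x)} .$$
Here $\kappa_0\in\mathbb C^*$, $\kappa\in T$, the $q_j$ are distinct irreducible polynomials in $\mu$, and the $\ell_j:\Lambda\to\mathbb Z$ are nonzero affine functions. Taking logarithmic differentials,
$$\langle x-\mu,\ d\log\theta(\mu)\rangle=\sum_j\ell_j(x)\,\frac{dq_j}{q_j}.$$
Both sides are affine in $x$, so we may put $x=\mu$. This gives $\sum_j\ell_j(\mu)\,dq_j/q_j=0$. The pole along $q_j=0$ can cancel only if $q_j$ divides $\ell_j$. We may therefore take $q_j=\ell_j$. Writing $\ell_j'$ for the linear part of $\ell_j$, we obtain
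$$\frac{\theta^x}{f(\theta)}=\kappa_0\kappa^x\prod_j\ell_j(\mu)^{\ell_j(x)},\qquad \sum_j\ell_j'=0. \tag{5}$$

Part A): There are countably many choices of the $\ell_j$. By (5), each choice determines $\theta(\mu)$ up to the factor $\kappa$, and $f(\theta(\mu))$ up to a constant. Hence it determines $f$ up to rescaling.

Part B): Let $g$ be an irreducible factor of multiplicity $m$, and let $W=W(g)$. After multiplying by a monomial, $g$ is a function on $T_W:=\mathrm{Hom}(\Lambda\cap W,\mathbb C^*)$. Let $J$ be the set of $j$ such that $\ell_j'$ does not vanish on $W$. For $w\in\Lambda\cap W$ we have $\sum_{j\in J}\ell'_j(w)=0$. So (5) gives
$$\theta^w=\kappa^w\prod_{j\in J}\big(g\cdot\ell_j(\nabla\log f)\big)^{\ell_j'(w)} .$$

At a generic point of $\{g=0\}$, the $j$th bracket equals $m\,\ell_j'(\nabla g)$. The polynomial $\ell_j'(\nabla g)$ is not divisible by $g$. Indeed, its exponents are among those of $g$, and it is not a scalar multiple of $g$ because $j\in J$. Therefore, generically on $\{g=0\}$,
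$$\theta^w=\kappa^w\prod_{j\in J}\ell_j'(\xi)^{\ell_j'(w)},\qquad \xi=\nabla g(\theta)\in W\otimes\mathbb C .$$

The right side is homogeneous of degree zero in $\xi$. As $\xi$ ranges over $W\otimes\mathbb C$, it parametrizes an irreducible subvariety of $T_W$ of dimension at most $\dim W-1$. This subvariety contains the hypersurface $\{g=0\}$, and so equals it. Since it depends only on $f$ and $W$, so does $g$. □

**Definition.** An irreducible polynomial $g$ is a *separating factor* of $f$ if $g$ divides $f_\ell$ for some nonzero affine function $\ell:\Lambda\otimes\mathbb Q\to\mathbb Q$ that is constant along $W(g)$. □

Every irreducible factor of $f$ is separating, by taking $\ell=1$. On a junction tree, taking $\ell$ to be the indicator of a state of a separator shows that the irreducible factors of the messages are separating factors of $Z$.

**Lemma 5.** *If $g$ is a separating factor of $f$, then $\operatorname{mld}(fg)=\operatorname{mld}(f)$.*

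*Proof.* By (4) and the additivity of $\chi$ on complex varieties, it suffices to show that $Y:=\{g=0\}\setminus\{f=0\}$ has $\chi(Y)=0$.

Write $f=\sum_cf^{[c]}$, where $f^{[c]}$ collects the terms with $\ell(x)=c$. The polynomial $g$ is homogeneous for the linear part of $\ell$, and it divides $\sum_cc\,f^{[c]}$. Hence it divides each $f^{[c]}$ with $c\ne0$, and
$$Y=\{g=0\}\setminus\{f^{[0]}=0\}.$$
If $f^{[0]}=0$, then $Y$ is empty. Otherwise $\ell$ is nonconstant, and its linear part defines a subgroup $\mathbb C^*\subseteq T$. This subgroup preserves $Y$ and acts freely on it, so $\chi(Y)=0$. □

### 4.2 Existence of Twins

Fix $x^0\in\Omega$, and let $\Lambda$ be the lattice generated by the vectors $x-x^0$ with $x\in\Omega$. In the rest of Section 4 we write
$$\mathcal Z(\theta):=\sum_{x\in\Omega}\theta^{x-x^0}.$$
The kernels define a positive point $\theta\in T$ by $\theta^e=\alpha^e$. At this point $\nabla\log \mathcal Z=\mu-x^0$ and $\theta^{x-x^0}=B(x)/B(x^0)$. Since the positive points are Zariski dense, $\Omega$ is rational iff $\operatorname{mld}(\mathcal Z)=1$.

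Given a rational subspace $W$, choose a splitting $\Lambda=(\Lambda\cap W)\oplus\Lambda'$. Accordingly write $\theta=(u,v)$ and
$$\mathcal Z=\sum_yC_y(u)\,v^y, \tag{6}$$
where only the nonzero *slices* $C_y$ are listed. A polynomial in $u$ divides a sum of this form iff it divides every slice.

**Lemma 6.** *Let $g=g(u)$ have positive coefficients, with $W(g)=W$ and $\operatorname{mld}(\mathcal Zg)=1$. If integers $n_y$ satisfy $\sum_yn_y=0$ and $\sum_yn_y\,y=0$, then $\prod_yC_y^{n_y}$ is constant.*

*Proof.* We may assume $\Lambda'\neq0$. At positive points, the Jacobians of $\nabla\log g$ in $\log u$ and of $\nabla_v\log \mathcal Z$ in $\log v$ are nonsingular covariance matrices. So both are generically nonsingular.

We claim that $(u,v)\mapsto(u,\nabla_v\log \mathcal Z)$ is birational. If not, a generic $(u_0,\nu_0)$ has two distinct preimages $(u_0,v_1)$ and $(u_0,v_2)$, at which both Jacobians are nonsingular. Consider the system
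$$\nabla\log g(u)+\delta\,\nabla_u\log \mathcal Z(u,v)=\xi,\qquad \nabla_v\log \mathcal Z(u,v)=\nu. \tag{7}$$
For $\delta=0$, $\xi=\nabla\log g(u_0)$ and $\nu=\nu_0$, both preimages solve (7). The Jacobian of (7) there is block triangular and nonsingular. By the implicit function theorem, (7) has at least two solutions for all nearby $(\delta,\xi,\nu)$.

For $\delta=1/m$, however, (7) reads $\nabla\log(\mathcal Zg^m)=(m\xi,\nu)$. So $\operatorname{mld}(\mathcal Zg^m)\ge2$ for large integers $m$. This contradicts (4), because $\mathcal Zg^m$ and $\mathcal Zg$ have the same zeros. The claim follows.

Consequently $\operatorname{mld}(\mathcal Z(u,\cdot))=1$ for generic $u$. The quantity $\prod_yC_y(u)^{n_y}$ is unchanged when the polynomial $\mathcal Z(u,\cdot)$ is rescaled. By Lemma 4A it takes only countably many values on a dense Zariski open set. A rational function with this property is constant. □

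**Proposition 7.** *If $\Omega$ is rational and has at least two points, then it has twins.*

*Proof.* The polynomial $\mathcal Z$ is not a unit, so it has separating factors. Choose one, $g$, for which $W:=W(g)$ has the least dimension. Normalize $g$ to be a polynomial in $u$.

*Step 1: $g$ has positive coefficients.* We know that $g$ divides $\mathcal Z_\ell$ for some nonzero $\ell$ that is constant on each slice. The exponents of $\mathcal Z$ span affinely, so $\ell$ is nonzero on some slice $C_y$. Hence $C_y=gK$ for some polynomial $K$.

Each of the $\tau$ coordinates varies by at most one over the exponents of $C_y$, and these ranges add under multiplication. So each coordinate varies by at most one on $g$, and no coordinate varies on both $g$ and $K$. Thus distinct pairs of terms of $g$ and $K$ give distinct terms of $C_y$. All coefficients of $C_y$ equal $1$, so after scaling all coefficients of $g$ equal $1$.

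*Step 2: every slice is a unit times a power of $g$.* By Lemma 5, $\operatorname{mld}(\mathcal Zg)=1$, so Lemma 6 applies. Let $\tilde g=\tilde g(u)$ be an irreducible factor of some slice, and let $\tilde\lambda(y)$ be its multiplicity in $C_y$. By Lemma 6, $\tilde\lambda$ respects all affine relations among the $y$. It therefore extends to a nonzero rational affine function, constant along $W$.

Now $\tilde g$ divides
$$\mathcal Z_{\tilde\lambda}=\sum_y\tilde\lambda(y)C_yv^y,$$
and $W(\tilde g)\subseteq W$. So $\tilde g$ is a separating factor of $\mathcal Z$, and minimality gives $W(\tilde g)=W$. Moreover $(\mathcal Zg)_{\tilde\lambda}=g\,\mathcal Z_{\tilde\lambda}$, so $\tilde g$ is also a separating factor of $\mathcal Zg$. Lemma 5 gives $\operatorname{mld}(\mathcal Zg\tilde g)=1$, and Lemma 4B then gives $\tilde g=g$ up to a unit.

Choose a coordinate function $\varphi$ that varies on $g$. Divide $g$ by one of its terms, so that $\varphi$ takes the values $0$ and $1$ on its exponents. Write $g=g_0+g_1$ accordingly. We have shown that
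$$C_y=\gamma_y\,u^{s(y)}g^{\lambda(y)}, \tag{8}$$
with constants $\gamma_y\ne0$, and with $\lambda$ affine and nonzero. By Lemma 6, $s$ is affine as well.

*Step 3: $g$ is a binomial.* On exponents $(w,y)$ define the nonzero affine functions
$$\ell_1(w,y):=\varphi(w-s(y)),\qquad \ell_0(w,y):=\lambda(y)-\ell_1(w,y).$$
Differentiating (8) gives, for $i=0,1$,
$$\mathcal Z_{\ell_i}=g_i\sum_{y:\,\lambda(y)>0}\lambda(y)\,\gamma_y\,u^{s(y)}g^{\lambda(y)-1}v^y .$$
Both $\ell_i$ are constant along $W\cap\ker\varphi$. This is a proper subspace of $W$, and it contains $W(g_0)$ and $W(g_1)$. An irreducible factor of $g_0$ or $g_1$ would thus be a separating factor of $\mathcal Z$ of smaller dimension. Hence $g_0$ and $g_1$ are monomials, and $g=1+\theta^e$ with $\varphi(e)=1$.

*Step 4: the twins.* By (8), the slice $C_y$ has $\lambda(y)+1$ collinear exponents. A line meets $\{0,1\}^\tau$ in at most two points, so $\lambda(y)\in\{0,1\}$.

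If $\lambda(y)=0$, the slice is one configuration, at which $(\ell_0,\ell_1)=(0,0)$. If $\lambda(y)=1$, the slice is a pair $x,x+e$, at which $(\ell_0,\ell_1)$ equals $(1,0)$ and $(0,1)$ respectively. The second case occurs because $\lambda\ne0$. So $\ell_0$ and $\ell_1$ are the indicators of twins. □

*Proof of Theorem 2.* A single point is rational, so by Lemma 1 every reducible set is rational. Conversely, a rational set with at least two points admits a merger by Proposition 7. The result is smaller, and is rational by Lemma 1. Induction completes the proof. □

**Remark.** Every merger preserves rationality. Thus reducibility can be tested by merging any available twins until none remain. □

### 4.3 Necessary and Sufficient Conditions for Exactness

*Proof of Theorem 3.* Suppose (3) holds. By equation (3), $S=h$ on $\Delta_0=P$, and statement (2) is the exact variational principle of Section 2. Statement (2) implies (1), since $\mu$ lies in the relative interior of $\Delta_0$. Now assume (1).

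*Step 1: $\mu$ is stationary for a non-null set of kernels.* Otherwise there is a face $\Phi$ of $\Delta^K$ such that, for a non-null set of kernels, some stationary $b$ in the relative interior of $\Phi$ has $F(b)=-\log Z$.

For fixed $b$, stationarity imposes $\dim\Phi$ independent affine conditions on $\log\alpha$. So the stationary pairs $(\log\alpha,b)$ form an analytic manifold of dimension $\tau$. By Sard's theorem, the critical values of its projection to $\log\alpha$ form a null set. Its regular points are covered by countably many graphs of analytic maps $b(\alpha)$, each defined on a ball.

On one such ball, the analytic function $F(b(\alpha))+\log Z$ vanishes on a non-null set, and hence identically. By stationarity, its gradient in $\log\alpha$ is $\mu-b(\alpha)$. So $b(\alpha)=\mu$ on that ball, a contradiction.

*Step 2: $S=h$ and $\Delta_0=P$.* For each direction $e$ parallel to $\Delta_0$, the equation
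$$\langle\log\alpha,e\rangle+D_eS(\mu)=0 \tag{9}$$
is analytic in $\alpha$. By Step 1, it therefore holds for all $\alpha$.

Adding to $\log\alpha$ a vector orthogonal to the directions of $P$ does not change $\mu$. So (9) forces $\Delta_0$ and $P$ to have the same affine hull. Comparing (9) with (1) shows that $S-h$ is constant on $P$. Both vanish on $\Omega$, so $S=h$ on $P$.

If $P\ne\Delta_0$, some boundary point of $P$ lies in the relative interior of $\Delta_0$. Near this point the gradient of $S$ is bounded. By (1), however, a bounded gradient of $h$ keeps $\mu$ away from the boundary of $P$. Hence $P=\Delta_0$.

*Step 3: $\Omega$ is rational.* For $e\in\Lambda$, the entries of $e$ in each region sum to zero. So (9) becomes
$$\theta^e=\prod_a\mu_a^{k_ae_a}, \tag{10}$$
where $a$ runs over the used cells and $k_a$ is the weight of the region of $a$. For integer weights this already proves rationality.

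For real weights, note that $\theta^e$ is an algebraic function of $\mu$, because $\nabla\log \mathcal Z$ is a dominant rational map between spaces of equal dimension. Collect proportional factors in (10). The exponents of the nonconstant factors must then be rational numbers, as one sees by continuing around their zeros on a generic complex line.

Thus $\theta^M$ is a rational function of $\mu$ for some positive integer $M$. The points of a generic fibre of $\nabla\log \mathcal Z$ therefore differ by elements $\zeta\in T$ with $\zeta^M=1$, and there are finitely many of these. If $\operatorname{mld}(\mathcal Z)>1$, some $\zeta\ne1$ satisfies $\nabla\log \mathcal Z(\zeta\theta)=\nabla\log \mathcal Z(\theta)$ identically. Then $\mathcal Z(\zeta\theta)$ is a constant multiple of $\mathcal Z(\theta)$. But $\mathcal Z$ has constant term $1$ and its exponents generate $\Lambda$, so $\zeta=1$. Hence $\operatorname{mld}(\mathcal Z)=1$.

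By Theorem 2, $\Omega$ is reducible. Finally, on $P$ we have $S(\mu)=\sum_Ek(E)\,\eta(1_E(\mu))$. Since $S=h$, the linear independence noted after equation (3) gives $k(E)=\varepsilon(E)$ for $E\ne\emptyset,\Omega$. □

From now on an approximation is called *exact* if it satisfies the conditions of Theorem 3.

## 5 Connection with Sum-Product Circuits

**Definition.** A *sum-product circuit* over an index set $V$ is a directed acyclic graph in which each node has a nonempty *scope* contained in $V$.

- A leaf is an indeterminate, whose scope is a single index.
- A product node multiplies two inputs with disjoint scopes.
- A sum node takes a positive linear combination of two inputs with equal scopes.

The scope of a sum or product node is the union of the scopes of its inputs. The output has scope $V$. The *size* is the number of nodes. □

These are the smooth decomposable arithmetic circuits used in exact inference, see e.g. (Darwiche, 2003).

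### 5.1 Circuits from Mergers

**Theorem 8.** *If $\Omega$ is reducible, and in particular if the approximation is exact, then $Z$ is computed from the kernel entries by a sum-product circuit over $R$ with $d$ additions and at most $(2d+1)|R|$ multiplications, where $d<\tau$.*

*Proof.* We follow a sequence of $d$ mergers. To each configuration $x$ of the current set we assign a set $\Sigma(x)$ of nodes already built, such that:

(a) $Z=\sum_x\prod_{v\in\Sigma(x)}v$;

(b) the scopes of the nodes in $\Sigma(x)$ partition $R$;

(c) for each node $v$, the event $\{x:v\in\Sigma(x)\}$ is linear.

Initially $\Sigma(x)$ consists of the kernel entries used by $x$, each having its region as scope.

Let $A$ and $A+e$ be the next twins. By (c), the sets
$$D:=\Sigma(x)\setminus\Sigma(x+e),\qquad D':=\Sigma(x+e)\setminus\Sigma(x)$$
are the same for all $x\in A$. By (b), they cover the same regions. They are nonempty, since otherwise (a) would give $Z$ a coefficient larger than one.

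Build the node $\prod_{v\in D}v+\prod_{v\in D'}v$. For each $x\in A$, replace $D$ by this node in $\Sigma(x)$, and discard $x+e$. Properties (a) and (b) persist. So does (c), because each indicator changes by $0$ or $\pm1_A$.

Each merger costs one addition and at most $2|R|$ multiplications. At the end a single product remains. □

All the marginals follow at a constant factor more cost, by differentiating the circuit (Baur and Strassen, 1983).

### 5.2 Equivalence of the Two Methods

To compare methods we fix the function to be represented, and allow auxiliary variables.

**Definition.** Let $\psi:\{0,1\}^n\to[0,\infty)$ be nonzero. A *realization* of $\psi$ is an instance of Section 2 with $n$ distinguished bits $y_1,\dots,y_n$, such that for some kernels the law of these bits is proportional to $\psi$. A *circuit for* $\psi$ is a sum-product circuit over $\{1,\dots,n\}$, with leaves $z_{i,0},z_{i,1}$ of scope $\{i\}$, which computes a positive multiple of $\sum_y\psi(y)\prod_iz_{i,y_i}$. □

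**Theorem 9.**

*A) If $\psi$ has a realization of table size $\tau$ that is exact for some real weights, then $\psi$ has a circuit of size $O(\tau(n+|R|))$.*

*B) If $\psi$ has a circuit of size $s$, then it has a realization of table size $O(s)$ that is exact for the overcounting factors, with $\Delta^K=P$. Its regions are closed under nonempty intersection and contain at most three variables, each with at most three values.*

*Proof.* Part A): Assign each distinguished bit to one region containing it. In the circuit of Theorem 8, replace each kernel entry by its numerical value times the leaves $z_{i,y_i}$ of the bits assigned to its region. Nodes that involve no such leaf are constants. Constants can be absorbed into the coefficients of the sum nodes and an overall factor.

Part B): Delete the nodes that do not lead to the output, and identify leaves with the same label. By inserting $O(s)$ product nodes with one input, arrange that at most two wires leave each node.

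A *parse tree* is obtained by starting at the output and following all inputs of each product node and one input of each sum node. It visits each node at most once, because the inputs of a product have disjoint nonempty scopes.

Introduce a bit $u_v$ for each node and a bit $u_w$ for each wire. Fix the output bit to $1$, and impose
$$
\begin{aligned}
u_w&=u_v&&\text{for }w\text{ entering a product node }v,\\
u_v&=\textstyle\sum_{w\text{ entering }v}u_w&&\text{for a sum node }v,\\
u_v&=\textstyle\sum_{w\text{ leaving }v}u_w&&\text{for }v\text{ other than the output.}
\end{aligned}\tag{11}
$$
These are the flow equations of (Martin et al., 1990).

Given a nonnegative real solution $p$, draw a parse tree by choosing wire $w$ at a visited sum node $v$ with probability $p_w/p_v$. By induction from the output, the probabilities of visiting the nodes and wires are given by $p$. Hence the nonnegative solutions form the convex hull of the parse trees, and the binary solutions are the parse trees.

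Each equation in (11) has at most three binary solutions, and they are affinely independent. For each equation introduce a variable $\sigma$ naming its solution. Take as regions all singletons, together with the pairs $\{\sigma,u\}$ where $u$ occurs in that equation. Allow only the consistent states.

Every cell indicator is then an affine function of the bits. Likewise, a pseudo-marginal is determined by the means of the bits, and these satisfy (11). Therefore $\Delta^K=P$.

For positive $p$, the law of the random parse tree is log-affine, so it belongs to $\mathcal B(\Omega)$. Writing $\sigma_v$ for the variable of the second equation in (11), its entropy is
$$h=\sum_{\text{sum nodes }v}\big(H(\sigma_v)-H(u_v)\big).$$
Since $H(\sigma,u)=H(\sigma)$, the Kikuchi entropy $S$ is also a combination of entropies of single variables, with bounded integer coefficients. We correct the coefficient of any variable $\phi$ by two operations. In both, the new regions constrain their variables to be equal.

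- Add two copies of $\phi$, and let all nonempty proper subsets of the three variables be regions. The three pairs have overcounting factor $1$, the two new singletons have $-1$, and the factor of $\{\phi\}$ drops by $2$. So $S$ changes by $-H(\phi)$.
- Add three copies, and let all nonempty proper subsets of the four variables be regions. The four triples have factor $1$, the six pairs have $-1$, the three new singletons have $1$, and the factor of $\{\phi\}$ is unchanged. So $S$ changes by $+H(\phi)$.

Both operations preserve $\Delta^K=P$ and the family of distributions. After $O(s)$ of them we have $S=h$, so the approximation is exact.

Finally, take $y_i$ to be the bit of the leaf $z_{i,1}$, or a constant zero bit if that leaf is absent. Use the coefficients of the sum nodes as kernels on their incoming wires. This realizes $\psi$. □

### 5.3 Junction Trees and Lower Bounds

We first show that, with hard constraints, exactness does not imply the existence of a small junction tree. This remains true when the tree may use auxiliary variables and is charged only for its allowed cells. The lower bound uses the usual rectangle argument, see e.g. (Bova et al., 2016).

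**Corollary 10.** *For infinitely many $n$ there is a function of $n$ bits with an exact Kikuchi realization of table size $O(n)$, such that every realization whose regions have a junction tree has table size $2^{cn}$ or more, for an absolute constant $c>0$.*

*Proof.* Take a cubic bipartite expander on $n-2$ vertices, with $n$ large, and split its edges into three perfect matchings. Use one bit for each vertex and two bits to select a matching. Let $\psi$ be the indicator that the selector is valid and that the bits agree across every edge of the selected matching. This function has a circuit of size $O(n)$, so Theorem 9B gives the upper bound.

Given a realization with a junction tree, attach each distinguished bit as a leaf to a region containing it. Some region splits the tree into branches, each holding at most half of these leaves. Group the branches into two parts, each holding at least a third. Conditioning on that region writes the support of $\psi$ as a union of at most $\tau$ product sets for this partition of the bits.

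By expansion, one of the matchings has $m\ge cn$ edges across the partition. Consider the $2^m$ words in the support that select this matching and vanish on its other edges. No two of them lie in a product set contained in the support. Hence $\tau\ge2^m$. □

In the other direction, Theorem 9A turns circuit lower bounds into lower bounds for all exact approximations. The cutting argument below is the standard one for codes; compare (Lafourcade and Vardy, 1995) for trellises and (Mengel, 2016) for decomposable circuits.

**Corollary 11.** *Let the support of $\psi$ be a binary code $C$ of length $n$, with at least two words and minimum distance $\delta\ge2$. Every realization of $\psi$ that is exact for some real weights satisfies*
$$\tau\,(n+|R|)\ \ge\ c\,|C|^{\delta/(2n)}$$
*for an absolute constant $c>0$. In particular, $\tau$ is exponential in $n$ for every asymptotically good family of codes.*

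*Proof.* By Theorem 9A, it suffices to show that a circuit of size $s$ for $\psi$ has $|C|\le s^{2n/\delta}$.

Choose a parse tree for each codeword. Working up from the leaves, give each leaf load $1$, and give each other node the sum of the loads of its unmarked inputs in the tree. Mark a node if its load is at least $\delta/2$. Every load is less than $\delta$. At least one node and at most $2n/\delta$ nodes are marked.

The marked nodes have distinct scopes, which are nested or disjoint. They cut the tree into pieces, each reading fewer than $\delta$ bits. The set of marked nodes determines the boundary nodes of each piece and the positions it reads.

Suppose two codewords have the same marked nodes. Replacing one piece of the first tree by the corresponding piece of the second gives a parse tree. Its word is a codeword at distance less than $\delta$ from the first, and so equals the first. The two codewords therefore agree on every piece, and are equal. There are at most $s^{2n/\delta}$ possible marked sets, which proves the bound. The last assertion follows from $|R|\le\tau$. □

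**Corollary 12.** *Let the distinguished bits indicate edges. Every exact realization of the perfect matchings of $K_{m,m}$, or of the spanning arborescences with a fixed root in the complete digraph on $m$ vertices, has table size exponential in $m$.*

*Proof.* Put $z_{i,0}=1$ in the circuit of Theorem 9A. This gives an arithmetic circuit with only additions, multiplications and positive constants, which computes the permanent or the spanning arborescence polynomial. By (Jerrum and Snir, 1982), every such circuit for either polynomial has size exponential in $m$. □

**Remark.** The arborescence polynomial is a determinant, and so can be evaluated in polynomial time. Exact Kikuchi approximations are thus exponentially separated both from junction trees and from general arithmetic computation. All these bounds concern exactness on a non-null set of kernels. They do not exclude an approximation that is exact only when some nonzero kernel entries are held at special values, as when only the channel likelihoods of a decoder are varied. □

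## References

Aji, S. and McEliece, R. (2000). The generalized distributive law. *IEEE Trans. Inform. Theory*, 46(2):325–343.

Baur, W. and Strassen, V. (1983). The complexity of partial derivatives. *Theoret. Comput. Sci.*, 22:317–330.

Bishop, Y., Fienberg, S., and Holland, P. (1975). *Discrete Multivariate Analysis: Theory and Practice*. MIT Press, Cambridge, MA.

Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. (2016). Knowledge compilation meets communication complexity. In *Proceedings of IJCAI*.

Coons, J., Langer, C., and Ruddy, M. (2024). Classical iterative proportional scaling of log-linear models with rational maximum likelihood estimator. *Internat. J. Approx. Reason.*, 164.

Coons, J. and Sullivant, S. (2021). Quasi-independence models with rational maximum likelihood estimator. *J. Symbolic Comput.*, 104:917–941.

Darwiche, A. (2003). A differential approach to inference in Bayesian networks. *J. ACM*, 50(3):280–305.

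Davies, I., Duarte, E., Portakal, I., and Sorea, M.-Ş. (2023). Families of polytopes with rational linear precision in higher dimensions. *Found. Comput. Math.*, 23.

Duarte, E., Marigliano, O., and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, 27(1):135–154.

Franecki, J. and Kapranov, M. (2000). The Gauss map and a noncompact Riemann–Roch formula for constructible sheaves on semiabelian varieties. *Duke Math. J.*, 104:171–180.

Geiger, D., Meek, C., and Sturmfels, B. (2006). On the toric algebra of graphical models. *Ann. Statist.*, 34(3):1463–1492.

Huh, J. (2013). The maximum likelihood degree of a very affine variety. *Compositio Math.*, 149:1245–1266.

Huh, J. (2014). Varieties with maximum likelihood degree one. *J. Algebraic Statist.*, 5:1–17.

Jerrum, M. and Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *J. ACM*, 29(3):874–897.

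Kapranov, M. (1991). A characterization of $A$-discriminantal hypersurfaces in terms of the logarithmic Gauss map. *Math. Ann.*, 290:277–285.

Kikuchi, R. (1951). A theory of cooperative phenomena. *Phys. Rev.*, 81:988–1003.

Lafourcade, A. and Vardy, A. (1995). Asymptotically good codes have infinite trellis complexity. *IEEE Trans. Inform. Theory*, 41(2):555–559.

Loh, P.-L. and Wibisono, A. (2014). Concavity of reweighted Kikuchi approximation. In *Advances in Neural Information Processing Systems 27*. arXiv:1410.7098.

Martin, R., Rardin, R., and Campbell, B. (1990). Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 38(1):127–138.

Mengel, S. (2016). Parameterized compilation lower bounds for restricted CNF-formulas. In *Proceedings of SAT*.

Pakzad, P. and Anantharam, V. (2003). Estimation and marginalization using Kikuchi approximation methods. Memorandum UCB/ERL M04/21, University of California, Berkeley.

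Pelizzola, A. (2005). Cluster variation method in statistical physics and probabilistic graphical models. *J. Phys. A*, 38:R309–R339. arXiv:cond-mat/0508216.

Wainwright, M. and Jordan, M. (2008). Graphical models, exponential families, and variational inference. *Found. Trends Mach. Learn.*, 1:1–305.

Yedidia, J., Freeman, W., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inform. Theory*, 51(7):2282–2312.
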